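\documentclass[pre,preprint,nofootinbib]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\len}{len}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Accelerated ADMM and Its Flow Converge \\ without Convexity or Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Convergence proofs for accelerated flows, and for the alternating direction
method of multipliers (ADMM), rely on convexity or on smoothness. We remove
both requirements for objectives $f(x)+g(Ax)$ in which $f$ and $g$ are locally
Lipschitz and semialgebraic, or more generally definable in an o-minimal
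structure. With damping $r/t$ and $r>3$, every bounded trajectory of the
accelerated ADMM flow has finite length and converges to a critical point, and
its energy converges at the rate $o(1/t^2)$. The stable critical points are
exactly the local minimizers. The threshold is sharp: convergence and stability
can fail for every $r\le3$. We then prove that the bounded runs of accelerated
ADMM itself converge, with the usual momentum, no restarts, and a polynomially
growing penalty. The main tool is a virial inequality for nonsmooth definable
functions.
\end{abstract}

\maketitle

\section{Introduction}

A continuous model of an algorithm is most valuable where a direct analysis of
the algorithm is out of reach. For the alternating direction method of
multipliers (ADMM), this is the situation in the problem
\begin{equation}
\label{eq:problem}
\min_{x\in\R^n}\ \{V(x)=f(x)+g(Ax)\}
\end{equation}
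when neither $f$ nor $g$ is convex and neither is differentiable. Robust losses
with folded concave penalties, and regularized neural networks with piecewise
linear activations, have this form. In this paper we determine when the
dynamical system that models accelerated ADMM (A-ADMM) converges on such
problems, and we use the answer to prove convergence of the algorithm.

\subsection{Related work}

Fran\c{c}a, Robinson and Vidal \cite{FRV} showed that the A-ADMM of
\cite{Goldstein} is modeled by
\begin{equation}
\label{eq:smoothflow}
A^TA\Big(\ddot X+\frac rt\dot X\Big)+\nabla V(X)=0,
\end{equation}
which for $A=I$ is the equation associated with Nesterov's method \cite{SBC}.
For differentiable convex $f$ and $g$ they obtained an $O(1/t^2)$ rate when
$r\ge3$, stability of strict minimizers, and asymptotic stability under a
growth condition. They pointed to nonsmooth and nonconvex problems as the next
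steps. Their sequel \cite{FRV2} derives differential inclusions for nonsmooth
convex problems, with damping $r/t$ and with constant damping.

For convex $V$ and $r>3$, trajectories converge and the objective error is
$o(1/t^2)$ \cite{ACPR,May}. Convergence also holds at $r=3$ \cite{JangRyu,BFN},
although the length may be infinite \cite{Ryu}, and it can fail for smaller $r$
\cite{Nonconv,Threshold}.

Without convexity, the standard hypothesis is that $V$ is analytic or
definable. Bounded trajectories of the gradient and subgradient flows then have
finite length \cite{Loj,Kurdyka,BDLS}, and the stable equilibria of an analytic
gradient flow are the local minimizers \cite{AbsilKurdyka}. Convergence extends
to second-order systems with constant damping \cite{HJ98,BBJ} and to algorithms
whose momentum stays away from one \cite{Laszlo,JLL}. For vanishing damping,
results have been obtained under restrictions on the dimension, the critical
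set or the decay of the damping \cite{CEG,HJ13}. All of these second-order
results use a locally Lipschitz gradient. The usual device is to add
$\varepsilon\langle\nabla V(X),\dot X\rangle$ to the energy, and this term is
discontinuous when $V$ has kinks. For nonsmooth definable $V$, the results we
know give only the criticality of accumulation points, even with constant
damping \cite{Le}.

Convergence theorems for nonconvex ADMM likewise require one of the terms to
have a Lipschitz gradient \cite{LiPong,WYZ,TP}. Increasing penalties have been
studied in, for instance, \cite{Magnusson}. The closest discrete result for
general Lipschitz objectives that we know is due to Lai and Song
\cite{LaiSong}. They prove convergence of the subgradient method, without
momentum or splitting, for steps of order $1/k$ in polynomially bounded
structures.

\subsection{Paper contributions}

We study the A-ADMM flow
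\begin{equation}
\label{eq:flow}
A^TA\big(\ddot X+\alpha(t)\dot X\big)+\partial f(X)+A^T\partial g(AX)\ni0,
\end{equation}
where $\partial$ is the Clarke subdifferential, for locally Lipschitz definable
$f$ and $g$.

Our first result, Theorem~\ref{th:flow}, is that bounded trajectories have
finite length and converge to a critical point if $\alpha(t)=r/t$ with $r>3$,
or if $\alpha$ is a positive constant. In the first case the energy converges
at the rate $o(1/t^2)$ known from the convex theory.
Theorem~\ref{th:stability} shows that stability is equivalent to local
minimality, and asymptotic stability to strict local minimality.

Our second result, Theorem~\ref{th:example}, is that both theorems fail for
every $r\in(0,3]$. Thus $3$ is the exact critical damping for this class of
problems. In contrast with the convex case, the value $r=3$ lies on the
nonconvergent side.

Our third result, Theorem~\ref{th:admm}, concerns the algorithm. With momentum
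$k/(k+r)$, $r\ge3$, and penalty $\rho_k=\rho k^\sigma$, where $\rho>0$ is
arbitrary and $12/7<\sigma<2$, every bounded run of A-ADMM has finite length
and converges to a critical point. No parameter depends on the problem. A
simple example shows that the penalty must be unbounded.

The proofs rest on a virial inequality, Theorem~\ref{th:virial}. It says that,
up to summable errors, about one third or more of the remaining energy is
kinetic on average, and is therefore exposed to friction. Virial arguments
based on an Euler-type vector field are classical. Such a field is assumed in
\cite{CEG}, and Palamodov \cite{Palamodov} used such fields to study
instability in conservative systems. We construct a substitute along any given
curve, with an almost optimal constant, using the selection theorem of
Fefferman and Shvartsman \cite{FS}.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $L^2$ norm on a
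time interval. The letter $C$ denotes constants that may change from line to
line. Definability is reviewed in Section~\ref{sec:review}. The following
assumption is always in force.

\begin{assumption}
\label{ass}
The functions $f:\R^n\to\R$ and $g:\R^m\to\R$ are locally Lipschitz and
definable in an o-minimal structure on the real field, and
$A\in\R^{m\times n}$ has rank $n$.
\end{assumption}

The change of variables $x\mapsto(A^TA)^{1/2}x$ preserves the form of the flow
and of the algorithm. In all proofs we therefore take $A^TA=I$.

Let $D(x)=\partial f(x)+A^T\partial g(Ax)$. We call $x$ \emph{critical} if
$0\in D(x)$. Since $\partial V\subseteq D$, local minimizers are critical. For
$\delta\ge0$ we define the enlargement
\begin{equation}
\begin{split}
D_\delta(x)=\big\{p_1+A^Tp_2+e:\ &p_1\in\partial f(\tilde x),\
p_2\in\partial g(\tilde z),\\
&\|\tilde x-x\|\le\delta,\ \|\tilde z-Ax\|\le\delta,\ \|e\|\le\delta\big\}.
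\end{split}
\end{equation}
Thus $D_0=D$ and $D_\delta(x)\subseteq D_{\delta+\|x-y\|}(y)$.

\section{Continuous Dynamical Systems}
\label{sec:systems}

\subsection{The A-ADMM flow}

A \emph{trajectory} is a $C^1$ curve, starting at a time $t_0>0$, whose
derivative is locally Lipschitz and which satisfies \eqref{eq:flow} almost
everywhere. The map $D$ is upper semicontinuous with nonempty compact convex
values. Hence trajectories exist for all initial conditions and can be
continued as long as $(X,\dot X)$ stays bounded \cite{AubinCellina}. They need
not be unique, and our theorems apply to all of them. By the chain rule
recalled in Theorem~\ref{th:chain}, the energy satisfies
\begin{equation}
\label{eq:energy}
\E=V(X)+\tfrac12\|A\dot X\|^2,\qquad \dot\E=-\alpha\|A\dot X\|^2 .
\end{equation}

\subsection{A-ADMM}

Given $z_1=\hat z_1$ and $u_1=\hat u_1$, the iteration for $k\ge1$ is
\begin{subequations}
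\label{eq:admm}
\begin{align}
x_{k+1}&\in\argmin_x\ f(x)+\langle\hat u_k,Ax\rangle
+\tfrac{\rho_k}2\|Ax-\hat z_k\|^2,\label{eq:admmx}\\
z_{k+1}&\in\argmin_z\ g(z)-\langle\hat u_k,z\rangle
+\tfrac{\rho_k}2\|Ax_{k+1}-z\|^2,\\
u_{k+1}&=\hat u_k+\rho_k(Ax_{k+1}-z_{k+1}),\label{eq:admmu}\\
\hat u_{k+1}&=u_{k+1}+\gamma_{k+1}(u_{k+1}-u_k),\\
\hat z_{k+1}&=z_{k+1}+\gamma_{k+1}(z_{k+1}-z_k),
\end{align}
\end{subequations}
with $\gamma_{k+1}=k/(k+r)$ and $\rho_k=\rho k^\sigma$. For $\sigma=0$ this is
the method studied in \cite{FRV}, written with unscaled multipliers. There the
flow appears in the limit $\rho\to\infty$. With a growing penalty, a single run
follows the flow more and more closely, with a larger damping coefficient.

\begin{theorem}
\label{th:limit}
Let $f$ and $g$ be globally Lipschitz, $\rho>0$, $1<\sigma<2$ and $r>1$. Put
\begin{equation}
\beta=\frac\sigma2,\qquad R=\frac{r-\beta}{1-\beta},\qquad
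b=\frac\beta{1-\beta},\qquad t_k=\frac{k}{(1-\beta)\sqrt{\rho_k}} .
\end{equation}
For every run of \eqref{eq:admm} there are a constant $C$ and a curve $X$,
defined for large $t$ and with globally Lipschitz derivative, such that
\begin{equation}
\label{eq:approx}
\ddot X+\frac Rt\dot X\in-D_{\delta(t)}(X),\qquad
\delta(t)=Ct^{-b}\big(1+\|\dot X(t)\|\big)
\end{equation}
almost everywhere. Moreover, for large $k$,
\begin{equation}
\label{eq:close}
\begin{gathered}
\|x_k-X(t_k)\|\le\delta(t_k),\qquad \|Ax_k-z_k\|\le C/\rho_k,\\
\|x_k-x_{k-1}\|\le C\int_{t_k}^{t_{k+1}}\|\dot X\|\,dt+C/\rho_k .
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
The stationarity conditions of the two subproblems read
\[
u_{k+1}\in\partial g(z_{k+1}),\qquad
0\in\partial f(x_{k+1})+A^Tu_{k+1}+\rho_kA^T(z_{k+1}-\hat z_k).
\]
Hence $u_k$ and $\hat u_k$ are bounded, and \eqref{eq:admmu} gives
$Ax_k-z_k=O(1/\rho_k)$. Let $q_k=A^Tz_k$. Then $x_k-q_k$ and $z_k-Aq_k$ are
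$O(1/\rho_k)$, and
\begin{equation}
\label{eq:recursion}
q_{k+1}-q_k=\gamma_k(q_k-q_{k-1})-p_k/\rho_k,\qquad
p_k\in D_{C/\rho_k}(q_{k+1}),
\end{equation}
with $p_k$ bounded. Since $\gamma_k=1-r/k+O(k^{-2})$ and $r>\sigma-1$,
induction gives $q_k-q_{k-1}=O(k^{1-\sigma})$.

Let $h_k=\rho_k^{-1/2}$, which is a constant multiple of $t_k^{-b}$. We have
\[
t_{k+1}-t_k=h_k\big(1+O(k^{-1})\big),\qquad
\bar h_k:=\tfrac12(t_{k+1}-t_{k-1})=h_k\big(1+O(k^{-2})\big).
\]
The velocities $v_k=(q_k-q_{k-1})/\bar h_k$ are $O(kh_k)=O(t_k)$. As
$\gamma_k\bar h_k/\bar h_{k+1}=1-(r-\beta)/k+O(k^{-2})$, the recursion
\eqref{eq:recursion} becomes
\begin{equation}
\label{eq:velocity}
\frac{v_{k+1}-v_k}{t_{k+1}-t_k}=-\frac R{t_k}v_k-p_k+O(1/k).
\end{equation}

Let $\dot X$ be the piecewise affine function with $\dot X(t_k)=v_k$, and let
$X(t_k)=q_k-\frac12(t_{k+1}-t_k)v_k$. These definitions are consistent, because
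both give $X(t_{k+1})-X(t_k)=\frac12(t_{k+1}-t_k)(v_k+v_{k+1})$. By
\eqref{eq:velocity}, $\ddot X$ is bounded. On $(t_k,t_{k+1})$ we therefore have
$\dot X=v_k+O(h_k)$ and
\[
\ddot X+\frac Rt\dot X=-p_k+O(1/k).
\]
On the same interval, $q_{k-1}$, $q_k$ and $q_{k+1}$ lie within
$Ch_k(1+\|\dot X(t)\|)$ of $X(t)$. Since $1/k=O(h_k)$, this proves
\eqref{eq:approx} and the first bound in \eqref{eq:close}. The last bound
follows from $\|x_k-x_{k-1}\|\le\bar h_k\|v_k\|+C/\rho_k$ and
$h_k^2=1/\rho_k$.
\end{proof}

\section{A Review of Definability and Lipschitz Selection}
\label{sec:review}

An o-minimal structure is a collection of subsets of the spaces $\R^n$, called
definable, that contains the semialgebraic sets and is closed under Boolean
operations, products and projections, and whose members in $\R$ are finite
unions of points and intervals. A map is definable if its graph is. One such
structure contains the exponential, the logarithm and all analytic functions
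restricted to compact boxes. We use the following facts \cite{vdD,vdDM}.
\begin{itemize}
\item A set described by a first-order formula in definable sets is definable.
In particular, the graphs of $\partial f$ and $\partial g$ are definable.
\item \emph{Choice.} A definable family of nonempty sets has a definable
selection.
\item \emph{Monotonicity.} A definable function of one variable is $C^1$ and
monotone on each interval of the complement of a finite set. In a definable
family of functions, the size of this set is uniformly bounded.
\end{itemize}

An \emph{arc} is a definable map $y(s)$ defined for small $s>0$, and we write
\[
y^\sharp(s)=s\,y'(s).
\]
A definable condition on $s$ either holds for all small $s$ or fails for all
small $s$. Scalar arcs have limits in $[-\infty,\infty]$ as $s\to0$. A bounded
arc has finite length near $0$, so $\int_0\|y^\sharp\|\,ds/s<\infty$ and
$y^\sharp\to0$.

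\begin{theorem}[Chain rule \cite{DDKL}]
\label{th:chain}
If $\phi$ is locally Lipschitz and definable, and $y$ is an absolutely
continuous curve, then for almost every $t$ we have
$(\phi\circ y)'(t)=\langle p,y'(t)\rangle$ for all $p\in\partial\phi(y(t))$.
\end{theorem}

It follows that $V$ has finitely many critical values. Otherwise these values
would contain an interval, and we could choose critical points $y(s)$ definably
with $V(y(s))=s$. The chain rule for $f$ and $g$ would then give $1=0$.

\begin{theorem}[Fefferman and Shvartsman \cite{FS}]
\label{th:FS}
There is a constant $\Lambda$, depending only on $n$, with the following
property. Let $F$ assign a nonempty convex subset of $\R^n$ to each point of a
finite metric space. If the restriction of $F$ to every set of at most $2^n$
points has an $L$-Lipschitz selection, then $F$ has a $\Lambda L$-Lipschitz
selection.
\end{theorem}

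This is Theorem~1.1 of \cite{FS}, where the sets are compact. On a finite space
compactness is not needed, since each set can be replaced by the convex hull of
the finitely many values used in the hypothesis.

We also need two consequences of monotonicity. The first says that
$y\mapsto y^\sharp$ acts almost as multiplication by $a$ on arcs of size about
$s^a$.

\begin{lemma}
\label{lem:arc}
Let $a\ge0$ and $\theta>0$ be rational, and let $y$ be an arc with $y=O(s^a)$.
Then
\begin{equation}
\|y^\sharp-ay\|\le2\theta\|y\|+\theta s^{a+\theta}
\end{equation}
for all small $s$. In particular, $y^\sharp=O(s^a)$.
\end{lemma}

\begin{proof}
Consider a coordinate $y_i$ that does not vanish identically near $0$. The
limit $a_i$ of $y_i^\sharp/y_i$ exists. By l'H\^opital's rule it equals the
limit of $\log|y_i|/\log s$, so $a_i\ge a$. If $a_i<a+2\theta$, then
$|y_i^\sharp-ay_i|\le2\theta|y_i|$ for small $s$. Otherwise
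$y_i=o(s^{a+\theta})$. Since $y_i^\sharp/s^{a+\theta}$ has a limit,
l'H\^opital's rule then gives $y_i^\sharp=o(s^{a+\theta})$. Combining the
coordinates proves the claim.
\end{proof}

The second says that the chain rule survives when subgradients are evaluated
slightly off the curve.

\begin{lemma}
\label{lem:chain}
Let $f$ and $g$ be globally Lipschitz and let $M>0$. There is a constant $C$
with the following property. Let $0<\delta\le1$, and let $X$ be a curve on an
interval $[t',t'']$ of length at most $1$, with $M$-Lipschitz derivative and
$\|\dot X\|\le M/\sqrt\delta$. If $p(t)\in D_\delta(X(t))$ is measurable, then
\begin{equation}
\Big|V(X(t''))-V(X(t'))-\int_{t'}^{t''}\langle p,\dot X\rangle\,dt\Big|
\le C\sqrt\delta .
\end{equation}
\end{lemma}

\begin{proof}
We begin with a segment $x+tv$, $0\le t\le\tau$, and any radius $\delta'>0$.
Define
\[
\phi(t)=\max\big\{\langle p_1,v\rangle:\ p_1\in\partial f(y),\
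\|y-x-tv\|\le\delta'\big\}.
\]
Choose maximizers $y(t)$ and $p_1(t)$ definably in $(t,x,v,\delta')$. The
interval $[0,\tau]$ splits into pieces inside which each coordinate of
$y(t)-x-tv$ is $C^1$ and monotone, and their number is bounded independently of
all parameters. On one piece $(t_1,t_2)$ we have $\int\|y'-v\|\,dt\le2n\delta'$.
By Theorem~\ref{th:chain},
\[
\int_{t_1}^{t_2}\phi\,dt
=\int_{t_1}^{t_2}\langle p_1,y'\rangle\,dt+O(\delta')
=f(x+t_2v)-f(x+t_1v)+O(\delta').
\]
Summing gives $\int_0^\tau\phi\,dt=f(x+\tau v)-f(x)+O(\delta')$. The same holds
with the minimum in place of the maximum, and for $g$ along $Ax+tAv$. Hence
every measurable $p(t)\in D_{\delta'}(x+tv)$ satisfies
\begin{equation}
\label{eq:segment}
\Big|V(x+\tau v)-V(x)-\int_0^\tau\langle p,v\rangle\,dt\Big|
\le C\delta'+\delta'\tau\|v\| .
\end{equation}

Now split $[t',t'']$ into at most $2/\sqrt\delta$ intervals of length
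$\tau\le\sqrt\delta$. On each of them, replace $X$ by its tangent line at the
left endpoint. This changes the position by at most $M\delta$ and the velocity
by at most $M\sqrt\delta$. By \eqref{eq:segment} with $\delta'=(1+M)\delta$,
each interval contributes an error $O(\delta)$.
\end{proof}

\section{A Virial Inequality}
\label{sec:virial}

If $V$ is positively homogeneous of degree one, Euler's identity gives
$\langle x,p\rangle=V(x)$ for $p\in\partial V(x)$. Testing the equation of
motion against $\eta=X$ then shows that $V$ and $\|\dot X\|^2$ have the same
time average, up to boundary and friction terms. The next result provides an
almost equally good test function for a general $V$.

Throughout this section we fix a closed ball $B\subset\R^n$, a level $c\in\R$
and a rational $\varepsilon\in(0,1/4]$, and we put $\lambda=1+\varepsilon$.

\begin{proposition}
\label{prop:test}
There are $s_0\in(0,1)$ and a nondecreasing function
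$\mu:(0,s_0]\to(0,\infty)$, with $\int_0^{s_0}\mu(s)\,ds/s<\infty$, such that
the following holds. For every $s\le s_0$ and every Lipschitz curve $X:I\to B$
on a compact interval, there is a Lipschitz function $\eta:I\to\R^n$ with
\begin{enumerate}
\item[(i)] $\|\eta(t)\|\le\mu(s)$ for all $t$;
\item[(ii)] $\|\dot\eta\|_2\le(1+2\varepsilon)\|\dot X\|_2$;
\item[(iii)] $\langle\eta(t),p\rangle\ge V(X(t))-c-\varepsilon s$ whenever
$V(X(t))\le c+s$ and $p\in D_{s^\lambda}(X(t))$.
\end{enumerate}
\end{proposition}

The idea is as follows. For a fixed number of points, the worst configuration
moves along arcs $y_i(s)$, and the vectors $y_i^\sharp$ have the required
properties. Theorem~\ref{th:FS} passes from $2^n$ points to arbitrarily many,
but it loses a factor $\Lambda$. We therefore apply it separately in $N$ ranges
of scales, each time to an error of size $O(1/N)$. These errors are orthogonal
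in $L^2$, so their sum has size $O(1/\sqrt N)$.

\begin{proof}
Assume $c=0$. Choose an integer $N$ with $8\Lambda\lambda/\sqrt N\le\varepsilon$,
and put
\[
\nu=2^n,\qquad\theta=\lambda/N,\qquad\omega=4\Lambda\theta,\qquad
\ell_j=s^{j\theta}\quad(1\le j\le N).
\]
For $0\le j<N$, call a family of pairs $(y_i,\zeta_i)\in B\times\R^n$
\emph{$j$-compatible} if
\begin{equation}
\label{eq:compatible}
\|\zeta_i-\zeta_{i'}-j\theta(y_i-y_{i'})\|
\le2\theta\|y_i-y_{i'}\|+\theta\ell_{j+1}\qquad\text{for all }i,i'.
\end{equation}

\emph{Step 1: the constraints.} For $x\in B$ let $\Gamma_N(s,x)=\R^n$ if
$V(x)>2s$, and otherwise let
\[
\Gamma_N(s,x)=\big\{\zeta:\ \langle\zeta,p\rangle\ge V(x)-\tfrac12\varepsilon s
\ \text{ for all }p\in D_{2s^\lambda}(x)\big\}.
\]
We refine these sets successively, in the spirit of \cite{FS}. For
$j=N-1,\dots,1$, let $\Gamma_j(s,x)$ consist of those
$\zeta\in\Gamma_{j+1}(s,x)$ with the following property: for all
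$y_1,\dots,y_\nu\in B$ within distance $\ell_j$ of $x$, there are
$\zeta_i\in\Gamma_{j+1}(s,y_i)$ such that
$(x,\zeta),(y_1,\zeta_1),\dots,(y_\nu,\zeta_\nu)$ is $j$-compatible. Each
$\Gamma_j$ is a definable family. Its values are convex, being intersections of
projections of convex sets.

We claim that for every arc $x$ in $B$ and every $j$,
\begin{equation}
\label{eq:admissible}
x^\sharp(s)\in\Gamma_j(s,x(s))\qquad\text{for all small }s.
\end{equation}
Suppose this fails for $j=N$. Then $V(x)\le2s$ for small $s$, and there are
arcs $\tilde x$, $\tilde z$, $e$, $p_1\in\partial f(\tilde x)$ and
$p_2\in\partial g(\tilde z)$, with $\tilde x-x$, $\tilde z-Ax$ and $e$ of order
$O(s^\lambda)$, such that
\[
\langle x^\sharp,p_1+A^Tp_2+e\rangle<V(x)-\tfrac12\varepsilon s .
\]
Put $\phi=f(\tilde x)+g(\tilde z)=V(x)+O(s^\lambda)$. By
Theorem~\ref{th:chain} and Lemma~\ref{lem:arc},
\[
\phi^\sharp=\langle p_1,\tilde x^\sharp\rangle+\langle p_2,\tilde z^\sharp\rangle
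=\langle x^\sharp,p_1+A^Tp_2+e\rangle+O(s^\lambda).
\]
Since $\lambda>1$, we obtain
$(\phi/s)'=(\phi^\sharp-\phi)/s^2<-\varepsilon/(4s)$ for small $s$. Integration
gives $\phi/s\to+\infty$ as $s\to0$, which contradicts $\phi\le3s$.

Suppose next that the claim holds for $j+1$ and fails for $j$ along an arc $x$.
By definable choice, the failure is witnessed by arcs $y_1,\dots,y_\nu$ within
distance $\ell_j$ of $x$. But $y_i^\sharp\in\Gamma_{j+1}(s,y_i)$ for small $s$.
Lemma~\ref{lem:arc}, applied with $a=j\theta$ to the pairwise differences,
shows that $(x,x^\sharp),(y_1,y_1^\sharp),\dots,(y_\nu,y_\nu^\sharp)$ is
$j$-compatible for small $s$. This contradiction proves \eqref{eq:admissible}.

\emph{Step 2: the size.} With the convention $\inf\emptyset=\infty$, define
\[
\mu_0(s)=\sup_{y_1,\dots,y_\nu\in B}\ \inf\Big\{\max_i\|\zeta_i\|:\
\zeta_i\in\Gamma_1(s,y_i),\ (y_i,\zeta_i)_i\text{ is $0$-compatible}\Big\}.
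\]
Choose arcs $y_i$ at which the infimum is at least $\min\{1,\mu_0/2\}$. By
\eqref{eq:admissible} and Lemma~\ref{lem:arc}, the vectors $y_i^\sharp$ are
feasible for small $s$, and they tend to zero. Hence
$\mu_0\le2\sum_i\|y_i^\sharp\|$ for small $s$, so $\mu_0\to0$ and
$\int_0\mu_0\,ds/s<\infty$. Let
\[
\mu=\mu_0+\big(1+N(\lambda+\omega)\big)\ell_1 .
\]
This function is definable, positive and tends to zero, so it is nondecreasing
near $0$. Choose $s_0$ so that on $(0,s_0]$ it is finite and nondecreasing,
$s^\theta\le1/2$, and $V$ varies by at most $\varepsilon s/2$ between points of
$B$ at distance at most $s^\lambda$. Arcs play no further role, and $s\le s_0$
is now fixed.

\emph{Step 3: the construction.} We may assume that $X$ has length at least
$\ell_1$. Indeed, a shorter nonconstant curve can be traversed back and forth
many times, and (ii) for the long curve implies (ii) on at least one pass. For
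a constant curve we take a constant $\eta$, with the value obtained from any
nonconstant curve through the same point.

Let $\len(t,t')$ be the length of $X$ between times $t$ and $t'$. Repeated
subdivision into parts of equal length gives nested partitions
$P_1\subset\dots\subset P_N$ of $I$ such that consecutive nodes of $P_j$
satisfy $\ell_j/2\le\len\le\ell_j$. In particular, $\len$ is a metric on each
$P_j$. If $y_i=X(t)$ and $y_{i'}=X(t')$ for distinct $t,t'\in P_{j+1}$, the
right side of \eqref{eq:compatible} is at most $4\theta\len(t,t')$.

Let $X_j$ be the piecewise affine interpolant of $X$ on $P_j$. We construct
continuous functions $\eta_j$, piecewise affine on $P_j$, with
$\eta_j(t)\in\Gamma_j(s,X(t))$ for $t\in P_j$. First apply
Theorem~\ref{th:FS} on $P_1$ to the sets
$\{\zeta\in\Gamma_1(s,X(t)):\|\zeta\|\le\mu_0+\ell_1\}$. Its hypothesis holds
with $L=4\theta$ by the definition of $\mu_0$. The resulting values $\eta_1(t)$
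are $\omega$-Lipschitz with respect to $\len$, so the Cauchy--Schwarz
inequality gives $\|\dot\eta_1\|_2\le\omega\|\dot X\|_2$.

Given $\eta_j$, consider consecutive nodes $t^0<t^1$ of $P_j$. For $i=0,1$
define, on $P_{j+1}\cap[t^0,t^1]$,
\[
F^i(t^i)=\{0\},\qquad
F^i(t)=\Gamma_{j+1}(s,X(t))-\eta_j(t^i)-j\theta\big(X(t)-X(t^i)\big)
\quad(t\ne t^i).
\]
Since $\eta_j(t^i)\in\Gamma_j(s,X(t^i))$, the hypothesis of
Theorem~\ref{th:FS} holds with $L=4\theta$. We obtain $\omega$-Lipschitz
selections $e^i$ with $e^i(t^i)=0$. The vectors
\[
\zeta^i(t)=\eta_j(t^i)+j\theta\big(X(t)-X(t^i)\big)+e^i(t)
\]
lie in $\Gamma_{j+1}(s,X(t))$ at every node; at $t=t^i$ this holds because
$\Gamma_j\subseteq\Gamma_{j+1}$. With $\tau(t)=(t-t^0)/(t^1-t^0)$, set
$\eta_{j+1}=(1-\tau)\zeta^0+\tau\zeta^1$ at the nodes. These values lie in
$\Gamma_{j+1}(s,X(t))$ by convexity, and they agree with $\eta_j$ on $P_j$.
After affine interpolation,
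\begin{equation}
\label{eq:increment}
\eta_{j+1}=\eta_j+j\theta(X_{j+1}-X_j)+e_j,
\end{equation}
where $e_j$ interpolates $(1-\tau)e^0+\tau e^1$ and vanishes on $P_j$. We take
$\eta=\eta_N$.

\emph{Step 4: the estimates.} We have
$\|e^0(t)\|+\|e^1(t)\|\le\omega\len(t^0,t^1)$. Thus \eqref{eq:increment} gives
$\|\eta_{j+1}-\eta_j\|\le(\lambda+\omega)\ell_j$, which proves (i). For
consecutive nodes $t<t'$ of $P_{j+1}$ in $[t^0,t^1]$, we also get
\[
\|e_j(t')-e_j(t)\|\le\omega\len(t,t')
+\omega\,\frac{t'-t}{t^1-t^0}\,\len(t^0,t^1).
\]
So $\|\dot e_j\|$ is at most $\omega$ times the sum of the averages of
$\|\dot X\|$ over the current intervals of $P_{j+1}$ and $P_j$. Consequently
$\|\dot e_j\|_2\le2\omega\|\dot X\|_2$.

Let $\mathcal H_j\subset L^2(I;\R^n)$ be the space of functions that are
constant on the intervals of $P_j$. Then $\dot X_j$ is the orthogonal
projection of $\dot X$ onto $\mathcal H_j$, and $\dot\eta_1\in\mathcal H_1$.
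Both $\dot X_{j+1}-\dot X_j$ and $\dot e_j$ belong to
$\mathcal H_{j+1}\cap\mathcal H_j^\perp$. By orthogonality and
$j\theta\le\lambda$,
\[
\|\dot\eta\|_2\le\Big\|\sum_{j=1}^{N-1}j\theta(\dot X_{j+1}-\dot X_j)\Big\|_2
+\Big\|\dot\eta_1+\sum_{j=1}^{N-1}\dot e_j\Big\|_2
\le\big(\lambda+2\omega\sqrt N\big)\|\dot X\|_2 .
\]
Since $2\omega\sqrt N=8\Lambda\lambda/\sqrt N\le\varepsilon$, this proves (ii).

Finally, let $V(X(t))\le s$ and $p\in D_{s^\lambda}(X(t))$. Let $t'$ be either
endpoint of an interval of $P_N$ containing $t$. Then
$\|X(t')-X(t)\|\le s^\lambda$, so $V(X(t'))\le2s$ and
$p\in D_{2s^\lambda}(X(t'))$. By the definition of $\Gamma_N$,
\[
\langle\eta(t'),p\rangle\ge V(X(t'))-\tfrac12\varepsilon s
\ge V(X(t))-\varepsilon s .
\]
As $\eta(t)$ is a convex combination of the two vectors $\eta(t')$, (iii)
follows.
\end{proof}

\begin{theorem}[Virial inequality]
\label{th:virial}
Let $s\le s_0$, and let $\alpha,w\ge0$ be continuous on a compact interval $I$.
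Let $X:I\to B$ have a Lipschitz derivative and satisfy
\[
\ddot X+\alpha\dot X\in-D_{s^2}(X)\ \text{ a.e.},\qquad
(1-\varepsilon)s-w\le\E-c\le s .
\]
Then
\begin{equation}
\label{eq:virial}
(1-2\varepsilon)s|I|\le\big(\tfrac32+2\varepsilon\big)\int_I\|\dot X\|^2
+\int_Iw+\mu(s)\Big(2\sqrt s+\int_I\alpha\|\dot X\|\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $I'$ be the interval, possibly empty, from the first to the last time at
which $\|\dot X\|^2\le s$. Since
$s|I\setminus I'|\le\int_{I\setminus I'}\|\dot X\|^2$, it suffices to prove
\eqref{eq:virial} on $I'$. Take $\eta$ from Proposition~\ref{prop:test} on
$I'$. We have $V(X)\le c+s$ and $s^2\le s^\lambda$, so (iii) applies to
$p=-\ddot X-\alpha\dot X$. Integration by parts, followed by (i) and (ii),
gives
\[
\int_{I'}\big(V(X)-c-\varepsilon s\big)\le\int_{I'}\langle\eta,p\rangle
\le2\mu(s)\sqrt s+(1+2\varepsilon)\int_{I'}\|\dot X\|^2
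+\mu(s)\int_{I'}\alpha\|\dot X\| .
\]
It remains to insert $V(X)-c\ge(1-\varepsilon)s-w-\frac12\|\dot X\|^2$.
\end{proof}

\section{Stability and Convergence Analysis}
\label{sec:analysis}

We first convert the virial inequality into a bound on length. It involves a
majorant $H$ of the remaining energy. For the flow we will take $H=\E-c$. For
the algorithm, $H$ will also absorb the discretization errors.

\begin{proposition}
\label{prop:length}
Fix a closed ball $B$ and a level $c$. Let $\alpha(t)=R/t$ with $R>3$, or let
$\alpha$ be a positive constant. There are $s_0,C>0$ and a function $\psi$ with
$\psi(s)\to0$ as $s\to0$ such that the following holds. Let $t_0>0$, let
$X:[t_0,t_1]\to B$ have a Lipschitz derivative, and let
$H:[t_0,t_1]\to(0,s_0]$ be absolutely continuous. Suppose that, almost
everywhere,
\[
\ddot X+\alpha\dot X\in-D_{H^2}(X),\qquad
\dot H\le-\alpha\|\dot X\|^2,\qquad w:=H-(\E-c)\ge0 .
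\]
If $\alpha$ is constant, suppose also that $w=0$. Then
\begin{equation}
\label{eq:length}
\int_{t_0}^{t_1}\|\dot X\|\le
C\Big((1+t_0)\sqrt{H(t_0)}+\psi(H(t_0))+\int_{t_0}^{t_1}\frac w{\sqrt H}\Big).
\end{equation}
If $\alpha=R/t$, the same bound holds for $\int_{t_0}^{t_1}\sqrt H$.
\end{proposition}

\begin{proof}
For $\alpha=R/t$ choose a rational $\varepsilon\in(0,1/4]$ with
\begin{equation}
\label{eq:three}
(3+6\varepsilon)/R<1-2\varepsilon .
\end{equation}
For constant $\alpha$ take $\varepsilon=1/4$. Let $s_0$ and $\mu$ be as in
Section~\ref{sec:virial}, and put
$\psi(s)=\sum_{i\ge0}\mu((1-\varepsilon)^is)$. Since $\mu$ is nondecreasing and
$\mu(s)/s$ is integrable, $\psi$ is finite and tends to zero with $s$. As $H$
is nonincreasing, we can split $[t_0,t_1]$ into finitely many intervals $I$,
each associated with a different level $s=(1-\varepsilon)^iH(t_0)$, on which
$(1-\varepsilon)s\le H\le s$. Theorem~\ref{th:virial} applies on $I$ and on
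its subintervals.

Let $\alpha=R/t$ and put $T=\mu(s)/\sqrt s$. The part of $I$ before time $T$
contributes at most $sT=\mu(s)\sqrt s$ to $s|I|$. On the remaining part,
\[
\mu(s)\int\frac Rt\|\dot X\|\le\varepsilon\int\|\dot X\|^2
+\frac{R^2\mu(s)^2}{4\varepsilon T}
=\varepsilon\int\|\dot X\|^2+\frac{R^2}{4\varepsilon}\mu(s)\sqrt s .
\]
Therefore \eqref{eq:virial} gives
\[
(1-2\varepsilon)s|I|\le\big(\tfrac32+3\varepsilon\big)\int_I\|\dot X\|^2
+\int_Iw+C\mu(s)\sqrt s .
\]
Divide by $\sqrt s$, use $H\le s$, and sum over the intervals. With all
integrals taken over $[t_0,t_1]$,
\begin{equation}
\label{eq:sum}
(1-2\varepsilon)\int\sqrt H\le
\big(\tfrac32+3\varepsilon\big)\int\frac{\|\dot X\|^2}{\sqrt H}
+\int\frac w{\sqrt H}+C\psi(H(t_0)).
\end{equation}
On the other hand, the dissipation inequality and integration by parts give
\begin{equation}
\label{eq:parts}
\int\frac{\|\dot X\|^2}{\sqrt H}\le-\frac2R\int t\,\frac d{dt}\sqrt H
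\le\frac2R\Big(t_0\sqrt{H(t_0)}+\int\sqrt H\Big).
\end{equation}
Substitute \eqref{eq:parts} into \eqref{eq:sum}. By \eqref{eq:three}, the term
$\int\sqrt H$ on the right can be absorbed on the left. This bounds
$\int\sqrt H$, and then $\int\|\dot X\|^2/\sqrt H$. Now \eqref{eq:length}
follows from $2\|\dot X\|\le\sqrt H+\|\dot X\|^2/\sqrt H$.

Let $\alpha$ be constant, and put $\ell=\int_I\|\dot X\|$. We have
$\alpha\int_I\|\dot X\|^2\le s$. The Cauchy--Schwarz inequality and
\eqref{eq:virial} give
\[
\ell^2\le s|I|/\alpha\le C\big(s+\mu(s)\sqrt s+\mu(s)\ell\big).
\]
Hence $\ell\le C(\sqrt s+\mu(s))$, and summing over the intervals proves
\eqref{eq:length}.
\end{proof}

\subsection{Analysis of the A-ADMM Flow}

\subsubsection*{Convergence and convergence rate}

\begin{theorem}
\label{th:flow}
Let $\alpha(t)=r/t$ with $r>3$, or let $\alpha$ be a positive constant. Every
bounded trajectory of \eqref{eq:flow} on $[t_0,\infty)$ has finite length and
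converges to a critical point $X^\star$, and $\dot X(t)\to0$. If $\alpha=r/t$,
then moreover
\begin{equation}
\label{eq:rate}
0\le V(X(t))+\tfrac12\|A\dot X(t)\|^2-V(X^\star)=o(1/t^2).
\end{equation}
\end{theorem}

\begin{proof}
Let $B$ contain the trajectory. By \eqref{eq:energy}, $\E$ decreases to a
finite limit $c$. Put $H=\E-c$. If $H$ vanishes at some time, then $X$ is
constant from that time on. Otherwise Proposition~\ref{prop:length} applies,
with $w=0$, on every compact interval that starts late enough. In both cases
$X$ has finite length, and hence a limit $X^\star$. The speed $\|\dot X\|$
converges because $\E$ and $V(X)$ do. It is integrable, so its limit is zero
and $c=V(X^\star)$.

Suppose $0\notin D(X^\star)$. By separation and upper semicontinuity, there is
a vector $v$ with $\langle p,v\rangle\ge1$ for all $p\in D_\delta(x)$, provided
that $\delta$ and $\|x-X^\star\|$ are small. Then $\xi=\langle\dot X,v\rangle$
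satisfies $\dot\xi\le-\alpha\xi-1$ for large $t$. This is incompatible with
$\xi\to0$, so $X^\star$ is critical.

If $\alpha=r/t$, then $\sqrt H$ is nonincreasing and integrable. Thus
$t\sqrt{H(t)}\le2\int_{t/2}^t\sqrt H\to0$, which is \eqref{eq:rate}.
\end{proof}

We add three comments.
\begin{itemize}
\item If $V$ is coercive, all trajectories are bounded by \eqref{eq:energy}.
\item If $X^\star$ is a local minimizer, \eqref{eq:rate} says that both
$|V(X)-V(X^\star)|$ and $\|\dot X\|^2$ are $o(1/t^2)$. At other critical points
it bounds the objective error from above only.
\item With $g=0$ and $A=I$, the theorem covers Nesterov's equation and the
heavy ball equation for an arbitrary locally Lipschitz definable objective.
\end{itemize}

\subsubsection*{Stability and asymptotic stability}

Fix the initial time $t_0>0$, and let $X^\star$ be critical. The state
$(X^\star,0)$ is \emph{stable} if, for each of its neighborhoods, all
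trajectories that start close enough to it keep $(X,\dot X)$ in that
neighborhood for all $t\ge t_0$. It is \emph{asymptotically stable} if, in
addition, all trajectories that start close enough converge to it.

\begin{theorem}
\label{th:stability}
Let $\alpha$ be as in Theorem~\ref{th:flow}, and let $X^\star$ be critical.
Then $(X^\star,0)$ is stable if and only if $X^\star$ is a local minimizer of
$V$. It is asymptotically stable if and only if $X^\star$ is a strict local
minimizer.
\end{theorem}

\begin{proof}
Put $c=V(X^\star)$. Since $V$ has finitely many critical values, every critical
point in a small closed ball $B$ centered at $X^\star$ has value $c$.

Suppose $V\ge c$ on $B$. While $X$ stays in $B$, the function $H=\E-c$ is
nonincreasing and at least $\frac12\|\dot X\|^2$. If it reaches zero, the
trajectory stops. By Proposition~\ref{prop:length}, the length traveled before
leaving $B$ is at most $C\big((1+t_0)\sqrt{H(t_0)}+\psi(H(t_0))\big)$. This
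tends to zero as the initial state approaches $(X^\star,0)$. So trajectories
that start close enough never leave $B$, and the state is stable. By
Theorem~\ref{th:flow}, they converge to points of $B$ with value $c$. If the
minimizer is strict and $B$ is small, the only such point is $X^\star$. If it
is not strict, there are other local minimizers arbitrarily close to it, and
the corresponding constant trajectories rule out asymptotic stability.

If $X^\star$ is not a local minimizer, start at rest from an arbitrarily close
point with $V<c$. A trajectory that remained in $B$ would converge to a
critical point of $B$ with value less than $c$, which is impossible.
\end{proof}

For definable objectives and $r>3$, this removes the strictness assumption from
the stability theorem of \cite{FRV}, removes the convexity and growth
assumptions from its asymptotic stability theorem, and supplies both converses.

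\subsection{Analysis of A-ADMM}

\begin{theorem}
\label{th:admm}
Let $\rho>0$, $12/7<\sigma<2$ and $r>3-\sigma$; in particular, any $r\ge3$ is
allowed. Consider a run of \eqref{eq:admm} in which $(x_k,z_k)$ is bounded.
Then
\begin{equation}
\sum_k\big(\|x_{k+1}-x_k\|+\|z_{k+1}-z_k\|\big)<\infty,
\end{equation}
and $(x_k,z_k)\to(x^\star,Ax^\star)$ with
$0\in\partial f(x^\star)+A^T\partial g(Ax^\star)$. Moreover,
\begin{equation}
\label{eq:discreterate}
\|Ax_k-z_k\|=O(1/\rho_k),\qquad
\max\{V(x_k)-V(x^\star),0\}=o(\rho_k/k^2).
\end{equation}
If $f$ and $g$ are globally Lipschitz and $V$ is coercive, every run is
bounded.
\end{theorem}

\begin{proof}
For a bounded run, compose $f$ and $g$ with the projections onto large balls
that contain the iterates in their interiors. The new functions are definable
and globally Lipschitz. The stationarity conditions of the subproblems, which
are all that the proof of Theorem~\ref{th:limit} uses, are unchanged. So we may
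assume that $f$ and $g$ are globally Lipschitz, and that either the run is
bounded or $V$ is coercive.

Let $X$ be the curve of Theorem~\ref{th:limit}. Our conditions on $\sigma$ and
$r$ give $b>6$ and $R>3$. Put $p=-\ddot X-(R/t)\dot X$ and, for a fixed large
$T$,
\[
G(t)=\E(t)+\int_T^t\frac R\tau\|\dot X\|^2\,d\tau .
\]
Then
\[
G(t'')-G(t')=V(X(t''))-V(X(t'))-\int_{t'}^{t''}\langle p,\dot X\rangle\,dt .
\]

Since $\dot X=O(t)$, we have $\delta(t)=O(t^{1-b})$ in \eqref{eq:approx}. By
Lemma~\ref{lem:chain}, the oscillation of $G$ on $[j,j+1]$ is
$O(j^{(1-b)/2})$. This is summable, so $G$ converges and $\E$ is bounded above.
If $V$ is coercive, it follows that $X$ is bounded, and so is the run by
\eqref{eq:close}. If the run is bounded, then $X$ is bounded by
\eqref{eq:close}, because it moves by $O(t_k^{1-b})$ on $[t_k,t_{k+1}]$. In
both cases $V(X)$ is bounded. Hence $\dot X$ is bounded, the integral in $G$
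converges, and $\E$ has a limit $c$.

Now $\delta(t)=O(t^{-b})$, and a second application of Lemma~\ref{lem:chain}
gives
\[
|G(t)-G(\infty)|\le C_1t^{-\kappa},\qquad\kappa=b/2-1>2,
\]
for some $C_1>0$. Define
\[
H(t)=\int_t^\infty\frac R\tau\|\dot X\|^2\,d\tau+C_1t^{-\kappa}.
\]
Then $H$ is positive, tends to zero, and satisfies
$\dot H\le-(R/t)\|\dot X\|^2$. The defect
\[
w=H-(\E-c)=C_1t^{-\kappa}-\big(G(t)-G(\infty)\big)
\]
lies in $[0,2C_1t^{-\kappa}]$, so $w/\sqrt H=O(t^{-\kappa/2})$ is integrable.
Also $\delta(t)=O(t^{-2\kappa-2})$ is at most $H(t)^2$ for large $t$.
Proposition~\ref{prop:length} therefore shows that $\|\dot X\|$ and $\sqrt H$
are integrable.

The rest of the proof of Theorem~\ref{th:flow} applies without change, since
$\delta(t)\to0$. Thus $X$ converges to a critical point $x^\star$, we have
$c=V(x^\star)$, and $V(X(t))-V(x^\star)\le H(t)=o(1/t^2)$. The conclusions for
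the iterates follow from \eqref{eq:close}, because $\sum_k1/\rho_k<\infty$,
$\delta(t_k)=o(1/t_k^2)$ and $1/t_k^2=(1-\beta)^2\rho_k/k^2$.
\end{proof}

The hypotheses deserve some discussion.
\begin{itemize}
\item \emph{The penalty must be unbounded.} Following an example in \cite{WYZ},
take $f(x)=-|x|$, $g(z)=2|z|$ and $A=1$. The only critical point is $0$, but
every solution of \eqref{eq:admmx} has $|x_{k+1}|\ge1/\rho_k$.
\item \emph{The penalty cannot grow much faster.} Let $\sigma>2$ and $r\ge3$,
and let $f$ and $g$ be globally Lipschitz. Then \eqref{eq:recursion} gives
$\sum\|q_{k+1}-q_k\|\le C\sum k/\rho_k<\infty$, with $C$ independent of the
initial point. A run that starts far from the critical set never reaches it.
\item The lower bound $12/7$ comes from Lemma~\ref{lem:chain}, and we do not
claim that it is optimal. It limits the objective rate in
\eqref{eq:discreterate} to exponents below $2/7$.
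\item The subproblems need only be solved to stationarity. The proof also
applies if the subgradient in \eqref{eq:recursion} is evaluated at $q_k$ or at
$q_k+\gamma_k(q_k-q_{k-1})$, as in the explicit heavy ball and Nesterov
subgradient methods. These points are also within $C\delta(t)$ of $X(t)$.
\end{itemize}

\section{A Nonconvergent Example}
\label{sec:example}

For a small $d>0$ let $P(y)=\max\{|y|-d,0\}^2$, and consider the nonnegative,
locally Lipschitz, semialgebraic function
\begin{equation}
\label{eq:example}
V(x_1,x_2,y)=\big|\,(1+y)|x_1|-(1-y)|x_2|\,\big|+P(y).
\end{equation}
We take $f=V$, $g=0$ and $A=I$. An oscillation in $x_1$ pushes $y$ down, and an
oscillation in $x_2$ pushes it up. We show that for $r\le3$ each push lasts
long enough to move $y$ a fixed distance, and that the oscillation can pass
from one coordinate to the other. The decay rate $t^{-2r/3}$ below is known for
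the potential $|x|$ \cite{AAD}, and drift caused by a transverse oscillation
also appears in \cite{Threshold}.

\begin{theorem}
\label{th:example}
There is $d>0$ such that the following holds for all $r\in(0,3]$ and
$a_0\in(0,d^2]$. The flow \eqref{eq:flow} for the function \eqref{eq:example},
with $\alpha(t)=r/t$, has a bounded trajectory that starts at rest from
$(a_0,0,0)$ at time $1$ and satisfies
\[
\liminf_{t\to\infty}y(t)\le-d,\qquad\limsup_{t\to\infty}y(t)\ge d .
\]
In particular, this trajectory does not converge, and the global minimizer $0$
is unstable.
\end{theorem}

\begin{proof}
Take $d\le1/12$. Along any trajectory with this initial condition we have
$\E\le d^2$. Hence $|y|\le2d$ and the speed is at most $2d$.

\emph{Step 1: drift.} Near a point with $x_1\ne0=x_2$ we have
$V=(1+y)|x_1|-(1-y)|x_2|+P(y)$. Its Clarke subdifferential at that point
contains $\big((1+y)\sign x_1,\,0,\,|x_1|+P'(y)\big)$. So we obtain a
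trajectory by setting $x_2\equiv0$ and solving, with $x=x_1$,
\begin{equation}
\label{eq:mode}
\ddot x+\frac rt\dot x=-(1+y)\sign x,\qquad
\ddot y+\frac rt\dot y=-|x|-P'(y).
\end{equation}
We call this mode 1. Mode 2 is its image under the symmetry
$(x_1,x_2,y)\mapsto(x_2,x_1,-y)$ of $V$.

Suppose that $e=\frac12\dot x^2+(1+y)|x|$ is positive when mode 1 begins. Since
$\dot e=-(r/t)\dot x^2+\dot y|x|\ge-Ce$, it stays positive. Thus $x$ crosses
zero transversally, the crossings do not accumulate in finite time, and
\eqref{eq:mode} has a unique global solution. We claim that $y\le-d$ at some
time.

Suppose not. Then $P'(y)\ge0$ throughout, so
\begin{equation}
\label{eq:push}
\frac d{dt}(t^r\dot y)\le-t^r|x| .
\end{equation}
In particular $y$ is eventually monotone, and $\int|\dot y|\,dt<\infty$. From
\eqref{eq:mode},
\begin{equation}
\label{eq:onedim}
t^{-r}\frac d{dt}(t^rx\dot x)=\tfrac32\dot x^2-e=2e-3(1+y)|x| .
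\end{equation}
Let $\tilde e=e+\frac{2r}{3t}x\dot x$. Since $|x|\le2e$ and
$|\dot x|\le\sqrt2\,d$, we have $|\tilde e-e|\le e/2$. The first equality in
\eqref{eq:onedim} gives
\[
\frac{d\tilde e}{dt}=-\frac{2r}{3t}\tilde e+O\big(|\dot y|+t^{-2}\big)\,\tilde e .
\]
Thus $t^{2r/3}e$ stays between two positive constants, and
$t^rx\dot x=O(t^re^{3/2})=O(1)$. The second equality in \eqref{eq:onedim} then
shows that $\int^t\tau^r|x|\,d\tau\ge t^{1+r/3}/C$ for large $t$. By
\eqref{eq:push} and $r\le3$,
\[
\dot y\le-t^{1-2r/3}/C\le-1/(Ct)
\]
for large $t$. This contradicts the boundedness of $y$ and proves the claim.

There are also arbitrarily late times at which $\dot x=0$. Otherwise $x$ would
eventually have a constant sign, and \eqref{eq:mode} would make $\dot x$
unbounded. Choose such a time $t_*$ at least one unit after $y$ has reached
$-d$. As $e>0$ and $V$ is even in $x_1$, we may assume that $a=x(t_*)$ is
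positive. Note that $a\le2d^2$.

\emph{Step 2: switching.} Put $l=(1+y)x_1-(1-y)x_2$, so that $V=|l|+P(y)$ for
$x_1,x_2>0$. For $\vartheta\in[-\frac12,\frac12]$, leave mode 1 at time
$t_*+\vartheta\sqrt a$ as follows. First follow the damped equation for the
potential $l+P(y)$ until $l=0$. Then follow the equation for $-l+P(y)$ until
$\dot x_1=0$. Both equations have locally Lipschitz right sides.

In the variables $\xi_i(\tau)=x_i(t_*+\tau\sqrt a)/a$, and for $|\tau|\le4$,
the two phases read
\[
(\xi_1'',\xi_2'')=(-1,1)+O(d)\qquad\text{and}\qquad
(\xi_1'',\xi_2'')=(1,-1)+O(d).
\]
Also $l/a=\xi_1-\xi_2+O(d)$ in the $C^1$ norm. The implied constants are
absolute. Without the $O(d)$ terms, the first phase is $\xi_1=1-\tau^2/2$ and
$\xi_2=(\tau-\vartheta)^2/2$. It ends with a transversal crossing at
\[
\tau_c=\vartheta/2+\sqrt{1-\vartheta^2/4}>\vartheta .
\]
In the second phase $\xi_1$ decreases until time $2\tau_c$, where $\xi_1'$ has
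a simple zero and
\[
\xi_1(2\tau_c)=1-\tau_c^2=-\vartheta\sqrt{1-\vartheta^2/4}.
\]
On $(\tau_c,2\tau_c]$ we have
$\xi_2-\xi_1=(\tau-\tau_c)(3\tau_c-\vartheta-\tau)>0$.

By transversality, for small $d$ the true solution has the same two phases,
with $l<0$ after the crossing. Its final value of $x_1$ depends continuously on
$\vartheta$ and has opposite signs at $\vartheta=\pm\frac12$. Choose
$\vartheta$ so that this value is zero. During the first phase $x_2>0$ and
$l>0$, so $x_1>0$. During the second phase $x_1$ decreases to zero and $l<0$,
so $x_2>0$. The curve is therefore a trajectory for $V$. It ends with
$x_1=\dot x_1=0$ and $x_2>0$, so it can be continued in mode 2 with positive
oscillation energy.

By symmetry, $y$ then reaches $d$, after which we can switch back to mode 1.
Each round takes at least one unit of time, so repetition defines a trajectory
on $[1,\infty)$. It is bounded, since $|y|\le2d$ and $x_1,x_2=O(d^2)$
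throughout.
\end{proof}

The switching step uses the nonuniqueness of trajectories along a concave kink.
The instability does not. Step 1 alone shows that the local minimizer $0$ of
$(1+y)|x|+P(y)$ is unstable for $r\le3$, along trajectories that are uniquely
determined by their initial conditions.

\section{Conclusions}

For locally Lipschitz definable objectives, the A-ADMM flow with $r>3$ retains
the main conclusions of the convex theory: bounded trajectories converge, and
the energy error is $o(1/t^2)$. Its stable equilibria are exactly the local
minimizers. The constant $3$ is sharp, and it has a mechanical explanation that
does not involve convexity. Near a kink as little as one third of the energy is
kinetic on average, and definability rules out anything worse. The argument
tolerates discretization errors, and so it proves convergence of A-ADMM with a
growing penalty when both terms are nonsmooth and nonconvex.

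Two questions remain open. The first is the slowest growth of the penalty for
which Theorem~\ref{th:admm} holds. The second is the extension to hard
constraints and other non-Lipschitz terms, for which the velocity of the flow
may jump.

\end{document}
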